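# Large Catalogues Lower the Price of Privacy in Dynamic Assortment Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer displays $K$ of its $N$ products to each customer, and joint differential privacy assumes that nobody else sees this display. We ask whether the products that are not displayed help to protect her. For multinomial logit (MNL) bandits with i.i.d., well-conditioned elliptical features in the unit ball of $\mathbb R^d$ and equal revenues, we show that the minimax regret under $\rho$-joint zero-concentrated differential privacy (zCDP) is

$$\frac1K\min\Big\{\frac{T}{\sqrt d},\ \sqrt{dT}+\frac{\sqrt d+d\sqrt{K/N}}{\sqrt\rho}\Big\}$$

up to logarithms of $N$ and $K$. For fixed $K$, our upper and lower bounds match up to a constant. The dimension factor in the privacy term thus falls from $d$ to $\sqrt d$ as the catalogue grows, and it stops falling at $N\approx Kd$. Policies built on the billboard lemma pay the factor $d$ for every $N$, up to logarithms. The upper bound uses a logistic noise mechanism whose zCDP guarantee is amplified by secret sampling. The lower bound chooses the customers' counterfactual purchases so that they carry little information.

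## 1 Introduction

An online retailer may stock thousands of products, but a customer sees only a few of them. The retailer learns what to display from earlier purchases, so its later displays can expose earlier customers. Cho and Sun (2024) formalized this risk for MNL contextual bandits. They require that the assortments of all other customers, taken together, reveal little about the features and purchase of any one customer. Her own assortment is exempt, because it reaches her over a secure channel.

Their policy uses this exemption for personalization. It maintains private summaries of the past and combines them with the current customer's exact features. They point out that the resulting regret bound does not grow with the number of products $N$. We ask the opposite question: *can the cost of privacy fall with $N$, and how fast?*

There is a reason to expect that it can. A customer who is shown a secret random assortment buys any given product with probability at most $K/N$, whatever her tastes. If the products have diverse features, her expected influence in any fixed direction is therefore small.

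Two difficulties stand in the way. First, secret sampling does not improve the zCDP parameter of Gaussian noise. Second, the usual lower-bound argument correlates a private output with each customer's likelihood score. Here that score depends on her own assortment, which lies outside the privacy guarantee.

### 1.1 Our Contributions

**Methodological Contributions:** We show that logistic noise gives zCDP when its privacy-dependent scale is calibrated to the *average directional* size of a random contribution (Theorem 1). Our policy, `HiddenMNL`, combines this mechanism with secret exploration and one gradient step per epoch. It is jointly private for arbitrary features and purchasing behavior (Theorem 2). It needs neither a private Gram matrix nor the horizon.

**Theoretical Contributions:** We show that the cost of privacy is governed by

$$P=\frac{d}{\sqrt\rho}\sqrt{1+\frac{dK}{N}}. \tag{1}$$

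For every well-conditioned subgaussian feature law, the minimax error in estimating the preference vector is of order $\min\{1,d/\sqrt T+P/T\}$. For elliptical laws and equal revenues, we also determine the minimax regret (Theorems 3 and 4). In both cases the upper and lower bounds differ by a factor $O(\sqrt{\log(eK)})$, and by a constant when $N/K\le d/\log(eK)$. Billboard policies can be worse by a factor of order $\sqrt{d/\log d}$ (Theorem 5).

### 1.2 Related Literature

**Private Assortment Selection and Contextual Bandits:** Building on Oh and Iyengar (2021), Cho and Sun (2024) state the regret bound $\tilde O((d+d^{5/2}/\rho_1+d^{3/4}/\rho_2^{1/4})\sqrt T)$, where $\rho_1+\rho_2=\rho$. Jointly private linear bandits were introduced by Shariff and Sheffet (2018). An additive privacy term $\tilde O(d^{5/2}/\epsilon)$ is now known for generalized linear models with stochastic contexts (Chen et al., 2025) and for linear models with adversarial contexts (Zhou, 2026). These results allow more general features than ours. None of these bounds improves with the number of items.

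**Hidden Exploration:** The closest work is Luu (2026), who shows that hiding a person's own arm amplifies joint privacy. Under $(\epsilon,\delta)$-privacy, and up to logarithms, the added regret is at most $\sqrt N/\epsilon$ for $N$ arms and $\sqrt d/\epsilon$ for *fixed* linear arms of rank $d$. Under pure privacy it can still be $N/\epsilon$. That paper also treats finitely many private contexts. Two ingredients of our policy appear there: secret uniform exploration, and exploring with a small probability so that signal and exposure shrink together. Feldman and Shenfeld (2025) study the underlying amplification by random allocation.

In our setting the features are private and change with every customer, and the answer is different. Theorem 4 shows that the $\sqrt d/\epsilon$ rate is unattainable when $N/K\ll d$, and our bounds identify the whole transition. We also obtain the gain under zCDP, which lies between pure and approximate privacy and is not amplified by subsampling in general (Bun et al., 2018).

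**Separations and Proof Techniques:** Aliakbarpour et al. (2024) separate joint privacy from the billboard model when the dimension exceeds the number of users. Our separation holds when users far outnumber dimensions. Our lower bounds build on fingerprinting (Bun et al., 2014) in its score form (Cai et al., 2023). The new step is to replace the score by a surrogate that does not depend on the assortment. That curvature makes forced exploration compatible with $\sqrt T$ regret is due to Rusmevichientong and Tsitsiklis (2010).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\Pi$ for projection onto the unit ball. Throughout, $N\ge2K$, $0<\rho\le1$, $M=\lfloor N/K\rfloor$ and $L=\log(eN/K)$. A random vector $Y$ is $\sigma$-subgaussian if $\mathbb Ee^{\langle u,Y\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Such a vector has mean zero. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the constant $A$ of Assumption 1.

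## 2 Problem Setting

### 2.1 Multinomial Logit Contextual Bandit

Customer $t\in[T]$ arrives with features $X_t=(x_{t1},\dots,x_{tN})$, each in the unit ball of $\mathbb R^d$. We set $x_{t0}=0$ for the no-purchase option. The platform offers $S_t\in\mathcal S$, where $\mathcal S$ consists of the subsets of $[N]$ with exactly $K$ elements. The MNL choice probabilities are

$$p_t(i\mid S,\theta)=\frac{e^{\langle x_{ti},\theta\rangle}}{\sum_{j\in S\cup\{0\}}e^{\langle x_{tj},\theta\rangle}},\qquad i\in S\cup\{0\},$$

and the true parameter satisfies $\|\theta^*\|\le1$. Given public revenues $|r_{ti}|\le1$, let $R_t(S,\theta)=\sum_{i\in S}r_{ti}\,p_t(i\mid S,\theta)$. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S}R_t(S,\theta^*)-R_t(S_t,\theta^*)\Big).$$

### 2.2 Joint Differential Privacy

As in Vietri et al. (2020), a customer's record specifies her response to every possible action. Thus $u_t=(X_t,y_t)$, where $y_t(S)\in S\cup\{0\}$ for each $S\in\mathcal S$. The platform observes only $X_t$ and $y_t(S_t)$.

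Privacy must hold for arbitrary records. Regret is evaluated for independent records with $\mathbb P(y_t(S)=i\mid X_t)=p_t(i\mid S,\theta^*)$. Each customer answers only one offer, so the dependence between $y_t(S)$ and $y_t(S')$ does not affect the law of the interaction.

**Definition 1** (Joint zCDP; Bun and Steinke, 2016; Cho and Sun, 2024). Let $\mathcal M_{-t}(U)$ consist of the assortments $(S_j)_{j\ne t}$ and the final estimate, if any, produced on $U=(u_1,\dots,u_T)$. A policy is $\rho$-joint zCDP if, for every $t$ and all $U,U'$ differing only in record $t$,

$$D_\alpha\big(\mathcal M_{-t}(U)\,\|\,\mathcal M_{-t}(U')\big)\le\rho\alpha\quad\text{for all }\alpha>1,$$

where $D_\alpha$ is the Rényi divergence. It is $(\epsilon,\delta)$-JDP if instead $\mathbb P(\mathcal M_{-t}(U)\in E)\le e^\epsilon\,\mathbb P(\mathcal M_{-t}(U')\in E)+\delta$ for all events $E$.

**Definition 2** (Billboard policy; Hsu et al., 2014). A policy is a $\rho$-billboard policy if its assortments can be represented as $S_t=f_t(X_t,\mathcal B(U))$, and its final estimate as $f_0(\mathcal B(U))$. Here the maps $f_t$ are deterministic and the mechanism $\mathcal B$ is $\rho$-zCDP.

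The output of $\mathcal B$ may include random coins. The policy of Cho and Sun (2024) is designed in this form.

## 3 Methodology

### 3.1 Main Algorithm: `HiddenMNL`

For a feature array $X$, define

$$\Gamma(X)=\max_{\|u\|=1}\ \max_{I\subset[N],\,|I|=M}\ \frac1M\sum_{i\in I}|\langle u,x_i\rangle| .$$

This quantity is small when no $M$ products are aligned with a common direction. The policy learns only from customers for whom it is small.

**Algorithm 1: `HiddenMNL`**

*Input:* privacy level $\rho$, threshold $\gamma>0$, smoothness $\beta>0$ and growth parameter $\omega\in(0,1)$.

Set $\theta_0=0$. For epochs $k=0,1,\dots$, until the customers run out:

1. Set $a_k=(1+\omega/8)^k$, $n_k=\lceil a_k\rceil$ and $q_k=\min\{1,\ d/(\|\theta_k\|\sqrt{n_k})\}$, with $q_k=1$ if $\theta_k=0$.
2. Serve each of the next $n_k$ customers using fresh secret coins.
   - With probability $1-q_k$, offer the lexicographically first maximizer of $R_t(\cdot,\theta_k)$ and set $g_t=0$.
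   - With probability $q_k$, offer a uniform $S_t\in\mathcal S$ and set
   $$g_t=\mathbf 1\{\Gamma(X_t)\le\gamma\}\Big(\sum_{i\in S_t}p_t(i\mid S_t,\theta_k)\,x_{ti}-x_{t,y_t(S_t)}\Big).$$
3. Draw $Z_k$ with independent logistic coordinates of scale $b_k=\max\{2\sqrt d,\ 48q_k\gamma/\sqrt\rho\}$.
4. Summing over the epoch, set
$$\theta_{k+1}=\Pi\Big(\theta_k-\frac{\sum_tg_t+Z_k}{\beta q_kn_k}\Big).$$

The final estimate $\hat\theta$ is the iterate in use at round $T$. The *pure-exploration version* takes $q_k=1$ for all $k$.

### 3.2 Intuitive Overview

The realized gradient $g_t$ has norm of constant order. Averaged over the secret assortment, its size in each direction is much smaller.

**Lemma 1.** *Let $S$ be uniform on $\mathcal S$. For each $S$, let $(\lambda_i(S))_{i\in S}$ be nonnegative weights with sum at most one. Then, for every $X$ and every unit vector $u$,*

$$\mathbb E\sum_{i\in S}\lambda_i(S)\,|\langle u,x_i\rangle|\le\Gamma(X).$$

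For diverse features, $\Gamma(X)$ is typically about $\sqrt{K/N+1/d}$, up to a logarithm of $K$. The first term decreases as the catalogue grows. The second does not, because a customer can consistently favor one direction. These are the two terms in (1).

Exploring with probability $q_k$ multiplies both the signal and the average exposure by $q_k$. The policy can therefore reduce exploration without enlarging the $\rho$-dependent part of its error.

### 3.3 Design and Analysis of the Privacy Mechanism

The logistic law of scale $b$ has density proportional to $\cosh^{-2}(z/2b)$ and variance $\pi^2b^2/3$.

**Theorem 1** (Logistic mechanism for random contributions). *Let $g,g'$ be random vectors in $\mathbb R^d$ of norm at most $G$. Suppose that $\mathbb E|\langle u,g\rangle|\le\Delta$ and $\mathbb E|\langle u,g'\rangle|\le\Delta$ for every unit vector $u$. Let $Z$ be independent of them, with independent logistic coordinates of scale*

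$$b\ge\max\{G\sqrt d,\ 24\Delta/\sqrt\rho\}.$$

*Then $D_\alpha(g+Z\,\|\,g'+Z)\le\rho\alpha$ for all $\alpha>1$.*

The worst-case norm $G$ is not multiplied by $1/\sqrt\rho$. Gaussian noise $N(0,\sigma^2I)$ cannot achieve this. If $g'=0$ and $g$ has an atom of norm $G$, however unlikely, then $\liminf_{\alpha\to\infty}D_\alpha/\alpha\ge G^2/(2\sigma^2)$.

**Theorem 2.** *Both versions of `HiddenMNL` are $\rho$-joint zCDP, for every choice of $\gamma,\beta,\omega$.*

## 4 Regret Analysis

**Assumption 1.** The vectors $x_{ti}$ are i.i.d. over $t$ and $i$, with $\|x_{ti}\|\le1$. For a known $A\ge1$, they are $\sqrt{A/d}$-subgaussian and $\Sigma=\mathbb E x_{ti}x_{ti}^\top\succeq I/(Ad)$.

**Assumption 2.** All revenues equal one, and the law of $\Sigma^{-1/2}x_{ti}$ is invariant under orthogonal maps.

Assumption 1 strengthens the i.i.d. and eigenvalue assumption of Cho and Sun (2024). The uniform laws on the sphere and on $\{\pm d^{-1/2}\}^d$ satisfy it with $A=1$. Assumption 2 describes click-through maximization with elliptical features, as in their synthetic experiments. The policy does not know $\Sigma$ or the feature law.

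Write $\bar x_t(S)=K^{-1}\sum_{i\in S}x_{ti}$, and define

$$h(\theta)=\mathbb E\max_{S\in\mathcal S}\langle\bar x_t(S),\theta\rangle,\qquad s=\max_{\|u\|=1}h(u).$$

The number $s$ measures the utility that personalization can gain. Lemma S3 shows that $c/\sqrt d\le s\le C\sqrt{L/d}$. We run the policy with

$$\beta=\frac{e^2A}{d},\qquad\omega=\frac1{8e^4A^2},\qquad\gamma^2=4A\Big(\frac{\log(4eK)}d+\frac{1+2\log(32A^2)}M\Big).$$

Finally, let $P_+=d\rho^{-1/2}\sqrt{\log(eK)+dK/N}$, so that $P\le P_+\le P\sqrt{\log(eK)}$.

**Theorem 3** (Upper bounds). *Let $T\ge1$ and $\|\theta^*\|\le1$.*

*(a) Under Assumption 1, the pure-exploration version satisfies*

$$\big(\mathbb E\|\hat\theta-\theta^*\|^2\big)^{1/2}\le C\min\Big\{1,\frac d{\sqrt T}+\frac{P_+}T\Big\}.$$

*(b) Under Assumptions 1 and 2, `HiddenMNL` satisfies*

$$\mathcal R_T\le C\,\frac sK\min\{T,\ d\sqrt T+P_+\}.$$

**Theorem 4** (Lower bounds). *Fix any feature law satisfying Assumption 1 and any $\rho$-joint zCDP policy, which may know this law and $T$.*

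*(a) Its final estimate satisfies*

$$\sup_{\|\theta^*\|\le1}\big(\mathbb E\|\hat\theta-\theta^*\|^2\big)^{1/2}\ge c\min\Big\{1,\frac d{\sqrt T}+\frac PT\Big\}.$$

*(b) If Assumption 2 also holds, then*

$$\sup_{\|\theta^*\|\le1}\mathcal R_T\ge c\,\frac sK\min\{T,\ d\sqrt T+P\}.$$

*Both bounds hold for $(\epsilon,\delta)$-JDP policies with $0<\epsilon\le1$ and $\delta\le\epsilon^2/d^2$, on replacing $\sqrt\rho$ by $\epsilon$.*

**Theorem 5** (Billboard policies). *For $\rho$-billboard policies, parts (a) and (b) of Theorem 4 hold with $P$ replaced by $d^{3/2}/\sqrt{\rho L}$.*

For fixed $K$, the statistical term $d\sqrt T$ dominates the privacy term once $\rho T$ is of order $1+dK/N$. For a billboard policy this requires $\rho T$ of order at least $d/L$. The gain therefore concerns strict privacy, $\rho<d/T$.

For example, fix $K$ and take $N=Kd$, $\rho=d^{-3}$ and $T\asymp d^3/\sqrt{\log d}$. Every billboard policy then has worst-case regret of order $sT/K$, the order obtained by offering random assortments. The regret of `HiddenMNL` is smaller by a factor of order $\sqrt{d/\log d}$. It escapes Theorem 5 because each customer's secret coins affect both her own assortment and the later estimates.

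**Remark 1** (Computation). Evaluating $\Gamma$ by enumeration is expensive. One may replace it by the upper bound $\|X\|/\sqrt M$, viewing $X$ as an $N\times d$ matrix. Privacy is unaffected. A union bound over $1/4$-nets of the two unit spheres gives $\|X\|^2\le C(N+d)/d$ with the probability required in Lemma S1, so we may take $\gamma^2=C(K/d+K/N)$. The policies in Theorem 3 then run in polynomial time, and the theorem holds with $K$ in place of $\log(eK)$. This is still optimal for fixed $K$.

**Remark 2** (Unequal revenues). The derivative of $R_t(S,\cdot)$ in each item's utility is at most $2e^2/K$ in absolute value. By Lemma S5(c), offering a new customer the best assortment under $\hat\theta$ loses at most $C\sqrt{L/d}\ \mathbb E\|\hat\theta-\theta^*\|$ in expected revenue. Thus Theorem 3(a) gives a revenue guarantee without Assumption 2.

**Remark 3** (Scope). The proof of Theorem 4 uses privacy only against later outputs. It therefore also covers the weaker anticipating notion of Shariff and Sheffet (2018). We do not determine the minimax cumulative regret without Assumption 2, when $\|\theta^*\|$ grows with $d$, or when assortments smaller than $K$ are allowed.

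## References

- Aliakbarpour, M., Bairaktari, K., Smith, A., Swanberg, M. and Ullman, J. (2024). Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bun, M., Dwork, C., Rothblum, G. and Steinke, T. (2018). Composable and versatile privacy via truncated CDP. *STOC*.
- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- Chen, F., Li, J., Rakhlin, A. and Simchi-Levi, D. (2025). Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115.
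- Cho, Y. H. and Sun, W. W. (2024). Privacy-preserving dynamic assortment selection. arXiv:2410.22488.
- Feldman, V. and Shenfeld, M. (2025). Privacy amplification by random allocation. arXiv preprint.
- Hsu, J., Huang, Z., Roth, A., Roughgarden, T. and Wu, Z. S. (2014). Private matchings and allocations. *STOC*.
- Luu, C. Q. (2026). The price of joint differential privacy in bandits. arXiv:2612.44592.
- Oh, M. and Iyengar, G. (2021). Multinomial logit contextual bandits: Provable optimality and practicality. *AAAI*.
- Rusmevichientong, P. and Tsitsiklis, J. (2010). Linearly parameterized bandits. *Mathematics of Operations Research*, 35, 395–411.
- Shariff, R. and Sheffet, O. (2018). Differentially private contextual linear bandits. *NeurIPS*.
- Vietri, G., Balle, B., Krishnamurthy, A. and Wu, Z. S. (2020). Private reinforcement learning with PAC and regret guarantees. *ICML*.
- Zhou, X. (2026). A simple weighted regression for private linear contextual bandits. arXiv:2612.04644.

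# Supplementary Materials

Section S.1 proves the privacy results, Section S.2 the upper bounds and Section S.3 the lower bounds. Section S.4 collects standard subgaussian facts. We drop the index $t$ when discussing a single customer. For $\|\theta\|\le1$ all utilities lie in $[-1,1]$, so

$$\frac{e^{-2}}{K+1}\le p(i\mid S,\theta)\le\frac{e^2}K,\qquad i\in S\cup\{0\}.\tag{S1}$$

## S.1 Proofs of Privacy Analysis

### S.1.1 Proof of Lemma 1

The numbers $\bar\lambda_i=\mathbb E[\lambda_i(S)\mathbf 1\{i\in S\}]$ lie in $[0,K/N]\subset[0,1/M]$ and sum to at most one. Hence $\sum_i\bar\lambda_i|\langle u,x_i\rangle|$ is at most the average of the $M$ largest values of $|\langle u,x_i\rangle|$. ∎

### S.1.2 Proof of Theorem 1: Logistic Mechanism

We may assume $\Delta>0$. The density of $Z$ is proportional to $e^{-V}$, where $V(z)=2\sum_j\log\cosh(z_j/2b)$. Put $w_j(z)=\tanh(z_j/2b)$. Then

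$$\nabla V=w/b,\qquad 0\preceq\nabla^2V\preceq I/(2b^2),$$

and $w(Z)$ is uniform on $[-1,1]^d$. The density of $g+Z$ relative to that of $Z$ is

$$\Lambda(z)=\mathbb E_g\,e^{V(z)-V(z-g)}.$$

Define $\Lambda'$ in the same way from $g'$. Since $\|\nabla V\|\le\sqrt d/b$ and $G\sqrt d\le b$, both functions take values in $[1/e,e]$. Both have mean one under the law of $Z$.

**Step 1. Linearize the likelihood ratio.** Let $\Phi(w)=\mathbb E_ge^{\langle w,g\rangle/b}$. On the cube, the exponent is at most one. Taylor's theorem gives

$$0\le\langle w(z),g\rangle/b-\big(V(z)-V(z-g)\big)\le\|g\|^2/(4b^2).$$

For an independent $\xi\sim N(0,I)$,

$$\mathbb E\|g\|=\sqrt{\pi/2}\ \mathbb E|\langle\xi,g\rangle|\le\sqrt{\pi d/2}\ \Delta.$$

Thus $\mathbb E\|g\|^2\le G\,\mathbb E\|g\|\le\sqrt{\pi/2}\,b\Delta$. Using $1-e^{-x}\le x$, we obtain, for every $z$,

$$0\le\Phi(w(z))-\Lambda(z)\le\frac{e\,\mathbb E\|g\|^2}{4b^2}\le0.86\,\frac\Delta b.\tag{S2}$$

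**Step 2. Show that the ratio is subgaussian.** For a unit vector $u$ and $w$ in the cube,

$$|\langle u,\nabla\Phi(w)\rangle|\le(e/b)\,\mathbb E|\langle u,g\rangle|\le e\Delta/b.$$

The uniform law on the cube is the image of $N(0,I)$ under a $\sqrt{2/\pi}$-Lipschitz map, namely twice the normal distribution function minus one in each coordinate. By Lemma S5(a), the centered version of $\Phi(w(Z))$ is $2.17\Delta/b$-subgaussian. The centered version of the difference in (S2) is $0.43\Delta/b$-subgaussian.

Hence $\Lambda(Z)-1$ is $2.6\Delta/b$-subgaussian, and so is $\Lambda'(Z)-1$. Therefore $Y=\Lambda(Z)-\Lambda'(Z)$ is $\sigma$-subgaussian with $\sigma=5.2\Delta/b$.

**Step 3. Bound the Rényi divergence.** Expand $x\mapsto x^\alpha$ at $\Lambda'$. For some $m$ between $\Lambda$ and $\Lambda'$,

$$\Lambda^\alpha\Lambda'^{\,1-\alpha}=\Lambda'+\alpha Y+\frac{\alpha(\alpha-1)}{2m}\Big(\frac m{\Lambda'}\Big)^{\alpha-1}Y^2.$$

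Here $1/m\le e$ and $m/\Lambda'\le1+e|Y|\le\exp(e|Y|)$. We also have

$$e(\alpha-1)|Y|\le\frac{Y^2}{8\sigma^2}+2e^2(\alpha-1)^2\sigma^2,\qquad Y^2\le\frac{8\sigma^2}e\exp\Big(\frac{Y^2}{8\sigma^2}\Big).$$

Lemma S5(b) gives $\mathbb E\exp(Y^2/4\sigma^2)\le\sqrt2$. Consequently,

$$\mathbb E\big[\Lambda^\alpha\Lambda'^{\,1-\alpha}\big]\le1+4\sqrt2\,\alpha(\alpha-1)\sigma^2e^{2e^2(\alpha-1)^2\sigma^2}\le\exp\big\{(4\sqrt2+2e^2)\,\alpha(\alpha-1)\sigma^2\big\}.$$

Since $(4\sqrt2+2e^2)(5.2)^2<24^2$, we conclude that $D_\alpha\le\alpha(24\Delta/b)^2\le\alpha\rho$. ∎

### S.1.3 Proof of Theorem 2: Privacy Guarantee of `HiddenMNL`

Let $U,U'$ differ only in record $t$, which belongs to epoch $k$. If this epoch is never completed, the record has no effect on $\mathcal M_{-t}$.

Otherwise, condition on all of the policy's randomness except $Z_k$ and the coins of customer $t$. (Each noise vector is its scale times an independent standard logistic vector, and we condition on the standard vectors.) This fixes $\theta_k$, $q_k$, the other assortments through epoch $k$, and the other gradients in that epoch. All of these agree under $U$ and $U'$. The rest of $\mathcal M_{-t}$ is a function of $g_t+Z_k$, and it is the same function under both inputs.

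For any record, $\|g_t\|\le2$. Apply Lemma 1 once with the weights $p_t(i\mid S,\theta_k)$ and once with the weights $\mathbf 1\{y_t(S)=i\}$. For every unit vector $u$,

$$\mathbb E|\langle u,g_t\rangle|\le2q_k\,\Gamma(X_t)\,\mathbf 1\{\Gamma(X_t)\le\gamma\}\le2q_k\gamma.$$

Theorem 1 with $G=2$ and $\Delta=2q_k\gamma$, followed by post-processing, bounds the conditional divergence by $\rho\alpha$. The conditioned randomness has the same law under both inputs. Joint convexity of $\exp((\alpha-1)D_\alpha)$ therefore removes the conditioning. ∎

## S.2 Proof of Theorem 3: Upper Bounds

### S.2.1 Overview of Key Lemmas

The first lemma shows that few customers are discarded. The second controls one epoch. The third converts estimation error into lost revenue.

**Lemma S1.** *Under Assumption 1, $\mathbb P(\Gamma(X)>\gamma)\le(32A^2)^{-2}$.*

**Lemma S2.** *Under Assumption 1, let $\delta_k=\|\theta_k-\theta^*\|$, and let $\mathcal F_k$ be the history before epoch $k$. For both versions of the policy,*

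$$\mathbb E[\delta_{k+1}^2\mid\mathcal F_k]\le(1-\omega)\delta_k^2+C\Big(\frac{d^2}{q_kn_k}+\frac{P_+^2}{n_k^2}\Big).$$

**Lemma S3.** *Under Assumptions 1 and 2, the following hold.*

*(a) $c/\sqrt d\le s\le C\sqrt{L/d}$, and $h(\theta)\ge s\|\theta\|/A$ for all $\theta$.*

*(b) Let $S(u)$ be the greedy assortment for the parameter $u$. For $\theta\ne0$,*

$$h(\theta)-\mathbb E\langle\bar x(S(u)),\theta\rangle\le2As\min\big\{\|\theta\|,\ \|u-\theta\|^2/\|\theta\|\big\}.$$

*(c) Every policy satisfies $\ \mathcal R_T\asymp K^{-1}\sum_{t=1}^T\big(h(\theta^*)-\mathbb E\langle\bar x_t(S_t),\theta^*\rangle\big)$.*

### S.2.2 Proof of Theorem 3

Let $\tau=\|\theta^*\|$ and $\mathcal E_k=\mathbb E\delta_k^2$. Every round $t$ of epoch $k$ satisfies $t\le2\sum_{j\le k}a_j\le Ca_k$.

**Step 1. Solve the error recursion.** For the main version,

$$\frac{d^2}{q_kn_k}\le\frac{d^2}{a_k}+\frac{d(\tau+\delta_k)}{\sqrt{a_k}}.$$

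Moreover, $Cd\delta_k/\sqrt{a_k}\le\omega\delta_k^2/2+C^2d^2/(2\omega a_k)$. Lemma S2 therefore gives

$$\mathcal E_{k+1}\le(1-\omega/2)\,\mathcal E_k+C\psi(a_k),\qquad\psi(a)=\frac{d^2}a+\frac{d\tau}{\sqrt a}+\frac{P_+^2}{a^2}.$$

We have $\psi(a_k)\le(1+\omega/8)^2\psi(a_{k+1})$ and $(1-\omega/2)(1+\omega/8)^2\le e^{-\omega/4}$. Also $\mathcal E_0\le1\le\psi(a_0)$. Induction on the ratio $\mathcal E_k/\psi(a_k)$ yields

$$\mathcal E_k\le C\psi(a_k).\tag{S3}$$

For the pure-exploration version, the same argument applies without the middle term of $\psi$. Together with $\delta_k\le2$, this proves (a).

**Step 2. Bound the loss in one round.** If $\tau=0$, there is no regret. Otherwise let $t$ belong to epoch $k$, and put $\ell_t=h(\theta^*)-\mathbb E\langle\bar x_t(S_t),\theta^*\rangle$.

A uniform assortment contributes $h(\theta^*)\le s\tau$. If $\|\theta_k\|\ge\tau/2$, then $\tau q_k\le2d/\sqrt{a_k}$. The opposite event implies $\delta_k>\tau/2$, so its probability is at most $\min\{1,4\mathcal E_k/\tau^2\}$. Using Lemma S3(b) for the greedy assortment, we get

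$$\ell_t\le Cs\Big(\frac d{\sqrt{a_k}}+\min\Big\{\tau,\frac{\mathcal E_k}\tau\Big\}\Big)\le Cs\Big(\frac d{\sqrt t}+\min\Big\{\tau,\frac{P_+^2}{t^2\tau}\Big\}\Big).$$

The second inequality uses (S3) and $\min\{\tau,d^2/(a\tau)\}\le d/\sqrt a$.

**Step 3. Sum over rounds.** We have

$$\int_0^\infty\min\{\tau,P_+^2/(t^2\tau)\}\,dt=2P_+.$$

Hence $\sum_t\ell_t\le Cs(d\sqrt T+P_+)$. Also $\ell_t\le h(\theta^*)+h(-\theta^*)\le2s$. Lemma S3(c) now gives (b). ∎

### S.2.3 Proofs of the Key Lemmas

**Proof of Lemma S1.** The quantity $\Gamma(X)$ is the largest norm of a vector $M^{-1}\sum_{i\in I}\pm x_i$ with $|I|=M$. Since $M\ge N/(2K)$, there are at most $(2eN/M)^M\le(4eK)^M$ such vectors. Each is $\sqrt{A/(dM)}$-subgaussian. Lemma S5(b), Markov's inequality and a union bound give

$$\mathbb P(\Gamma>\gamma)\le(4eK)^M\,2^{d/2}\,e^{-\gamma^2dM/(4A)}=2^{d/2}e^{-d}(32A^2)^{-2d}\le(32A^2)^{-2}.\qquad∎$$

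**Proof of Lemma S2.** For a uniform $S$ independent of the customer, define

$$F(\theta)=-\mathbb E\big[\mathbf 1\{\Gamma(X)\le\gamma\}\log p(y(S)\mid S,\theta)\big].$$

The indicator depends only on $X$, so $\nabla F(\theta^*)=0$.

**Step 1. Bound the curvature.** Fix $\|\theta\|\le1$ and a unit vector $u$, and put $z_i=\langle u,x_i\rangle$. Then

$$u^\top\nabla^2F(\theta)u=\mathbb E\Big[\mathbf 1\{\Gamma\le\gamma\}\min_{m\in\mathbb R}\sum_{i\in S\cup\{0\}}p(i\mid S,\theta)(z_i-m)^2\Big].$$

Taking $m=0$ and using (S1) bounds this above by $e^2A/d=\beta$.

For the lower bound, let $Q=\min_m(K+1)^{-1}\sum_{i\in S\cup\{0\}}(z_i-m)^2$. We have $z_0=0$, and the other $z_i$ are independent and centered. Hence

$$\mathbb EQ=\frac{K^2}{(K+1)^2}\,u^\top\Sigma u\ge\frac1{4Ad}.$$

Since $Q\le K^{-1}\sum_{i\in S}z_i^2$, we also have $\mathbb EQ^2\le\mathbb Ez_1^4\le16A^2/d^2$. Cauchy–Schwarz and Lemma S1 give $\mathbb E[Q\mathbf 1\{\Gamma>\gamma\}]\le1/(8Ad)$. By (S1),

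$$u^\top\nabla^2F(\theta)u\ge e^{-2}\,\mathbb E[Q\mathbf 1\{\Gamma\le\gamma\}]\ge\frac{1}{8e^2Ad}=\omega\beta.$$

Integrating the Hessian along the segment from $\theta^*$ to $\theta_k$ yields

$$\|\theta_k-\beta^{-1}\nabla F(\theta_k)-\theta^*\|\le(1-\omega)\delta_k.$$

**Step 2. Bound the variance.** Given $\mathcal F_k$, the vectors $g_t$ of the epoch are independent. They have mean $q_k\nabla F(\theta_k)$ and second moment at most $4q_k$. The total variance of the update before projection is therefore at most

$$\frac{4q_kn_k+\pi^2db_k^2/3}{(\beta q_kn_k)^2}\le C\Big(\frac{d^2}{q_kn_k}+\frac{d^4}{(q_kn_k)^2}+\frac{d^3\gamma^2}{\rho n_k^2}\Big).$$

Here $d^3\gamma^2/\rho\le CP_+^2$, and projection does not increase the distance to $\theta^*$. If $d^2\le q_kn_k$, the second term is at most the first, and the lemma follows. Otherwise it follows from $\delta_{k+1}^2\le4$. ∎

**Proof of Lemma S3.** (a) Fix a unit vector $u$. There are at most $e^{KL}$ assortments, and each $\langle\bar x(S),u\rangle$ is $\sqrt{A/(dK)}$-subgaussian. The subgaussian maximal inequality gives $s\le\sqrt{2AL/d}$.

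For the lower bound, choose the better item from each of $K$ disjoint pairs. With $Y=\langle u,x_1-x_2\rangle$, Hölder's inequality and Lemma S5(b) give

$$h(u)\ge\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac c{\sqrt d}.$$

By orthogonal invariance, $h(\theta)=s_0\|\theta\|_\Sigma$ for some $s_0$. The eigenvalues of $\Sigma$ lie in $[1/(Ad),A/d]$, so $h(\theta)\ge s\|\theta\|/A$.

(b) The left side is at most $h(\theta)+h(-\theta)\le2s\|\theta\|$. This also settles the case $u=0$.

For $u\ne0$, put $\tilde u=\Sigma^{1/2}u/\|u\|_\Sigma$, and define $\tilde\theta$ likewise. The set $S(u)$ consists of $K$ items with the largest scores $\langle x_i,u\rangle$, and it depends only on these scores. Reversing the components of all $\Sigma^{-1/2}x_i$ orthogonal to $\tilde u$ preserves both the scores and the joint law. Hence $\mathbb E\,\Sigma^{-1/2}\bar x(S(u))=s_0\tilde u$. The left side of (b) thus equals

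$$\frac{s_0\|\theta\|_\Sigma}2\,\|\tilde u-\tilde\theta\|^2\le\frac{2s_0\|u-\theta\|_\Sigma^2}{\|\theta\|_\Sigma}\le\frac{2As\|u-\theta\|^2}{\|\theta\|}.$$

(c) Write $R(S,\theta^*)=1-1/W_S$, where $W_S=1+\sum_{i\in S}e^{\langle x_i,\theta^*\rangle}\asymp K$. Let $S^*=S(\theta^*)$. For each $j$, the $j$-th largest utility in $S^*$ is at least the $j$-th largest in $S$. The exponential has derivative in $[1/e,e]$ on $[-1,1]$, so

$$W_{S^*}-W_S\asymp K\langle\bar x(S^*)-\bar x(S),\theta^*\rangle.$$

Divide by $W_{S^*}W_S\asymp K^2$, take expectations and sum over rounds. ∎

## S.3 Proofs of Theorems 4 and 5: Lower Bounds

### S.3.1 A Surrogate for the Score

We are free to choose how a customer's responses to different assortments depend on one another. We use this freedom to construct one vector of small covariance that represents the score for every assortment at once.

**Lemma S4.** *Suppose that Assumption 1 holds and $\|\theta\|\le1$. There is a joint law of a record $(X,y)$ and a vector $\phi\in\mathbb R^d$, with the given law of $X$, such that for all $S\in\mathcal S$ and $i\in S\cup\{0\}$,*

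$$\mathbb P(y(S)=i\mid X)=p(i\mid S,\theta),\qquad\mathbb E[\phi\,\mathbf 1\{y(S)=i\}\mid X]=\nabla_\theta\,p(i\mid S,\theta).\tag{S4}$$

*Moreover, $\mathbb E\phi=0$ and $\mathbb E\phi\phi^\top\preceq C\min\{1,N/(Kd)\}\,I$.*

*Proof.* We give two constructions and use the one with the smaller bound. Condition on $X$, write $p_i=p(i\mid S,\theta)$, and recall that $\nabla p_i=p_i(x_i-\sum_jp_jx_j)$.

**Construction 1. A random taste.** Draw $\xi\sim N(0,I)$ and put $\eta_i=\frac12\|x_i\|\operatorname{sign}\langle\xi,x_i\rangle$. Then $|\eta_i|\le\frac12$, $\mathbb E\eta_i=0$ and $\mathbb E[\xi\eta_i]=x_i/\sqrt{2\pi}$. Given $\xi$, and independently for each $S$, let

$$y(S)=i\quad\text{with probability}\quad p_i\Big(1+\eta_i-\sum_{j\in S\cup\{0\}}p_j\eta_j\Big).$$

These numbers are nonnegative and sum to one. The vector $\phi=\sqrt{2\pi}\,\xi$ satisfies (S4), and $\mathbb E\phi\phi^\top=2\pi I$.

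**Construction 2. A short race.** For $i=0,\dots,N$, run independent Poisson processes with rates $w_i=e^{\langle x_i,\theta\rangle}$ on the interval $[0,1/K]$. Let $\kappa_i$ be their counts. The score of this family with respect to $\theta$ is

$$\phi_0=\sum_{i=1}^N(\kappa_i-w_i/K)\,x_i.$$

Let $y^0(S)$ be the label of the first arrival among $S\cup\{0\}$. If there is none, draw $y^0(S)$ independently from $(p_i)$. An arrival occurs with probability

$$\pi_S=1-\exp\Big(-\frac1K\sum_{i\in S\cup\{0\}}w_i\Big)\ge\pi_*:=1-e^{-1/e},$$

and the first arrival has label $i$ with probability $p_i\pi_S$. Hence $y^0(S)$ has law $(p_i)$. Apply the score identity to the event that $i$ arrives first and to the event that nothing arrives. This gives

$$\mathbb E[\phi_0\mathbf 1\{y^0(S)=i\}]=\nabla(p_i\pi_S)+p_i\nabla(1-\pi_S)=\pi_S\nabla p_i.$$

To remove the dependence of this factor on $S$, let $y(S)=y^0(S)$ with probability $\pi_*/\pi_S$. Otherwise draw $y(S)$ independently from $(p_i)$. Since $\mathbb E\phi_0=0$, the vector $\phi=\phi_0/\pi_*$ satisfies (S4). Finally, averaging over $X$,

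$$\mathbb E\phi\phi^\top=\frac1{\pi_*^2K}\,\mathbb E\sum_{i=1}^Nw_ix_ix_i^\top\preceq\frac{eAN}{\pi_*^2Kd}\,I.\qquad∎$$

### S.3.2 Proof of Theorem 4

Let $J=\min\{1,N/(Kd)\}$, and set

$$H=\max\Big\{\frac d{\sqrt T},\frac d{T\sqrt{\rho J}}\Big\}\asymp\frac d{\sqrt T}+\frac PT,\qquad\tau=c_0\min\{1,H\},$$

where $c_0\in(0,1]$ is a small constant chosen in Step 4. Draw the parameter $\theta$ uniformly from $[-\tau/\sqrt d,\tau/\sqrt d]^d$. Then $\|\theta\|\le\tau$, $\mathbb E\|\theta\|^2=\tau^2/3$ and $\mathbb E\|\theta\|\ge\tau/2$. We write $\mathbb E_\theta$ for expectation given $\theta$.

**Step 1. Choose a statistic.** For (a), let $v$ be the projection of $\hat\theta$ onto the ball of radius $\tau$. Put $v^{(t)}=v$ and $\nu=\tau$. For (b), put

$$v=\frac1T\sum_{j=1}^T\bar x_j(S_j),\qquad v^{(t)}=\frac1T\sum_{j>t}\bar x_j(S_j),\qquad\nu=s+\frac1{\sqrt T}.$$

In both cases,

$$\mathbb E_\theta\|v\|^2\le\nu^2\quad\text{and}\quad\mathbb E_\theta\|v^{(t)}\|^2\le\nu^2.$$

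To see this for (b), let $m_j$ be the conditional mean of $\bar x_j(S_j)$ given the history before customer $j$ arrives. Since $X_j$ is independent of that history, $\langle m_j,u\rangle\le h(u)\le s$ for every unit vector $u$. Thus $\|m_j\|\le s$. The vectors $\bar x_j(S_j)-m_j$ are martingale differences with second moment at most one, and Minkowski's inequality gives the claim.

**Step 2. Relate accuracy to the scores.** Let $\zeta_t=\nabla_\theta\log p_t(y_t(S_t)\mid S_t,\theta)$, and let $D$ be the diagonal matrix with entries $(\tau^2/d-\theta_j^2)/2$. Then $\|D\|\le\tau^2/(2d)$. Integrating by parts in $\theta_j$ gives

$$\mathbb E[\theta_jv_j]=\mathbb E[D_{jj}\,\partial_j\mathbb E_\theta v_j].$$

The parameter enters the law of the interaction only through the observed purchases, so $\nabla\mathbb E_\theta v_j=\sum_t\mathbb E_\theta[v_j\zeta_t]$. Therefore

$$\mathbb E\langle\theta,v\rangle=\sum_{t=1}^T\mathbb E\langle Dv,\zeta_t\rangle=\sum_{t=1}^T\mathbb E\langle Dv^{(t)},\zeta_t\rangle.\tag{S5}$$

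The last equality holds because $v-v^{(t)}$ is determined before customer $t$ responds. The $\zeta_t$ are martingale differences with $\mathbb E_\theta\|\zeta_t\|^2\le1$. Cauchy–Schwarz thus gives

$$\mathbb E\langle\theta,v\rangle\le\frac{\tau^2\nu\sqrt T}{2d}.\tag{S6}$$

**Step 3. Use privacy.** Fix $\theta$ and $t$. We claim that

$$\mathbb E_\theta\langle Dv^{(t)},\zeta_t\rangle\le C\|D\|\,\nu\sqrt{\rho J}.\tag{S7}$$

Generate $(u_t,\phi)$ by Lemma S4, independently of the other records. This leaves the law of the interaction unchanged.

Condition on $X_t$, the other records and the policy's coins. Then $S_t$ is fixed, and $v^{(t)}=\Psi(y_t(S_t))$ for a fixed function $\Psi$. By (S4), both $\langle Dv^{(t)},\zeta_t\rangle$ and $\langle Dv^{(t)},\phi\rangle$ have conditional mean $\sum_i\langle D\Psi(i),\nabla p_t(i\mid S_t,\theta)\rangle$. It therefore suffices to bound the mean of

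$$f=\langle Dv^{(t)},\phi\rangle.$$

Form $U'$ by replacing $u_t$ with an independent copy. Now condition only on $(U,U',\phi)$. Then $f$ is a fixed function of $\mathcal M_{-t}$. Let $\mu,\mu'$ be the laws of $\mathcal M_{-t}$ under $U,U'$. Privacy at order two gives $\chi^2(\mu\|\mu')\le e^{2\rho}-1\le7\rho$, so

$$\mathbb E_\mu f\le\mathbb E_{\mu'}f+\sqrt{7\rho\,\mathbb E_{\mu'}f^2}.\tag{S8}$$

Average over $(U,U',\phi)$. In the run on $U'$, the vector $v^{(t)}$ has its usual law and is independent of $\phi$. The first term therefore averages to zero, and $\mathbb E_{\mu'}f^2$ averages to at most $CJ\|D\|^2\nu^2$. Concavity of the square root gives (S7).

**Step 4. Combine the bounds.** By (S5), (S6) and (S7),

$$\mathbb E\langle\theta,v\rangle\le\frac{C\tau^2\nu}H=Cc_0\,\tau\nu\min\{1,1/H\}.$$

For (a), we have $\nu=\tau$. If $c_0$ is small enough, then

$$\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb E\|v-\theta\|^2\ge\tau^2/3-2\,\mathbb E\langle\theta,v\rangle\ge\tau^2/6.$$

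For (b), the inequality $H\ge d/\sqrt T$ gives $\nu\min\{1,1/H\}\le s+1/d\le Cs$. Hence $\mathbb E\langle\theta,v\rangle\le s\tau/(4A)$ for small enough $c_0$. On the other hand, Lemma S3(a) gives $\mathbb Eh(\theta)\ge s\tau/(2A)$. By Lemma S3(c), the regret averaged over $\theta$ is at least $cTs\tau/K$. This proves both parts under joint zCDP.

**Step 5. Extend to approximate privacy.** Only (S8) changes. Identify $\mu,\mu'$ with their densities, and put

$$\lambda=(\mu-e^\epsilon\mu')_++(\mu'-e^\epsilon\mu)_+.$$

Then $\int\lambda\le2\delta$, $\lambda\le\mu+\mu'$ and $|\mu-\mu'|\le2\epsilon\mu'+\lambda$. By Cauchy–Schwarz,

$$\mathbb E_\mu f\le\mathbb E_{\mu'}f+2\epsilon\sqrt{\mathbb E_{\mu'}f^2}+\sqrt{2\delta\,(\mathbb E_\mu f^2+\mathbb E_{\mu'}f^2)}.$$

For both statistics, $\|v^{(t)}\|\le C\sqrt d\,\nu$ always holds. Also $\mathbb E\|\phi\|^2\le CdJ$. The last term therefore averages to at most $Cd\sqrt\delta\,\|D\|\nu\sqrt J$. Since $d\sqrt\delta\le\epsilon$, we obtain (S7) with $\epsilon$ in place of $\sqrt\rho$. ∎

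### S.3.3 Proof of Theorem 5

It suffices to prove (S7) with $J=L/d$, since Steps 1, 2 and 4 then apply with this value of $J$ in the definition of $H$.

Fix $\theta$ and $t$, and form $U'$ by resampling record $t$ independently. Given $U$, define a function of a billboard value $B$ by

$$f(B)=\big\langle Dv^{(t)}(B),\ \nabla_\theta\log p_t(y_t(S)\mid S,\theta)\big\rangle,\qquad S=f_t(X_t,B).$$

Here $v^{(t)}(B)$ is computed from $B$ and the features of the other customers. The mean of $f(\mathcal B(U))$ is the left side of (S7). Since $\mathcal B$ is $\rho$-zCDP, inequality (S8) holds for the laws of $\mathcal B(U)$ and $B'=\mathcal B(U')$.

The pair $(B',U')$ is independent of $u_t$. Given $(B',U',X_t)$, the set $S$ is fixed and $y_t(S)$ follows the MNL model. Thus $f(B')$ has conditional mean zero. With $z=Dv^{(t)}(B')$, inequality (S1) bounds its conditional second moment by

$$\frac{e^2}K\max_{S\in\mathcal S}\sum_{i\in S}\langle z,x_{ti}\rangle^2.$$

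The vector $z$ is independent of $X_t$, and $\mathbb E_\theta\|z\|^2\le\|D\|^2\nu^2$. Lemma S5(c) gives $\mathbb E_\theta f(B')^2\le C\|D\|^2\nu^2L/d$. Averaging (S8) proves (S7). ∎

## S.4 Technical Lemma

**Lemma S5.**

*(a) After centering, a $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-subgaussian. So is a variable taking values in an interval of length $2\sigma$. The sum of a $\sigma_1$-subgaussian and a $\sigma_2$-subgaussian variable is $(\sigma_1+\sigma_2)$-subgaussian, whatever their dependence.*

*(b) If $Y\in\mathbb R^m$ is $\sigma$-subgaussian, then $\mathbb E\exp(\|Y\|^2/4\sigma^2)\le2^{m/2}$. If $m=1$, then also $\mathbb EY^4\le16\sigma^4$.*

*(c) Under Assumption 1, $\ \mathbb E\max_{S\in\mathcal S}\sum_{i\in S}\langle z,x_i\rangle^2\le6AKL\|z\|^2/d$ for every fixed $z$.*

*Proof.* (a) These statements are Gaussian concentration and Hoeffding's lemma (Boucheron et al., 2013, Theorem 5.5 and Lemma 2.2), and Hölder's inequality.

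(b) For an independent $\xi\sim N(0,I_m)$,

$$\mathbb E e^{\|Y\|^2/4\sigma^2}=\mathbb Ee^{\langle\xi,Y\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|\xi\|^2/4}=2^{m/2}.$$

The fourth-moment bound follows by integrating the tail bound $\mathbb P(|Y|>x)\le2e^{-x^2/2\sigma^2}$.

(c) Let $z\ne0$ and put $\sigma^2=A\|z\|^2/d$. By Jensen's inequality, independence and (b), the expectation is at most

$$4\sigma^2\log\sum_{S\in\mathcal S}\prod_{i\in S}\mathbb E e^{\langle z,x_i\rangle^2/4\sigma^2}\le4\sigma^2\Big(KL+\frac K2\log2\Big)\le6\sigma^2KL.\qquad∎$$
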